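\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
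\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title[Sharp Thresholds for Stochastic Tube Thresholding]
{Sharp Worst-Case Thresholds for Stochastic Singular Tube Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tubal rank, hard thresholding, stochastic algorithm, batch size, lower bound.}

\begin{document}

\begin{abstract}
Stochastic iterative singular tube hard thresholding recovers a tensor of tubal
rank $r$ from a finite sum of convex losses. Its known guarantee needs $\mu>3/4$,
where $\mu$ is the restricted strong convexity of the average loss divided by the
restricted smoothness of the components. We determine how far this can be
relaxed. For tubes of length at least two, truncation at tubal rank $k\ge r$ and
the best constant step size, the worst-case threshold for convergence at a
dimension-free rate is $k\mu^2=r(1-\mu)$. For $k=r$ this gives
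$\mu=(\sqrt5-1)/2$. The lower bound holds for noiseless orthonormal measurements
and uniformly random batches, so a batch may have to contain $61.8\%$ of the
data. For isometric measurements we find the exact threshold at every step size
up to the inverse smoothness constant. For $k=r$ we also construct problems below
the threshold on which every sequence of samples fails forever, for step sizes up
to $1.6$ times that value. Finally, adaptive steps and singular value shrinkage
still need $\mu\ge r/(k+r)$ if past gradients are not reused, and this is sharp
for $r=1$.
\end{abstract}

\maketitle

\section{Introduction}
Multi-way data such as color images and videos are often modeled by third-order
tensors of low tubal rank. This rank comes from the t-product \cite{KM}, and its
best low-rank approximations require only a Fourier transform and matrix singular
value decompositions. One can therefore recover such a tensor by alternating
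gradient steps with truncation. For large data sets it is attractive to compute
each gradient from a small random part of the data.

Grotheer, Li, Ma, Needell and Qin \cite{GLMNQ} proposed such a method, stochastic
iterative singular tube hard thresholding (StoISTHT), and a batched version
(BStoISTHT). Both extend a sparse recovery algorithm of Nguyen, Needell and Woolf
\cite{NNW}. Scale the problem so that the sampled components have restricted
smoothness constant one, and let $\mu$ be the restricted strong convexity constant
of their average. The contraction coefficient obtained in
\cite[Theorem 4.5]{GLMNQ} for the step size $\gamma$ is then
\begin{equation}\label{eqn:old}
2\sqrt{1-\gamma(2-\gamma)\mu}.
\end{equation}
It is less than one only if $\mu>3/4$ and $1/2<\gamma<3/2$. Unconstrained
stochastic gradient descent needs no lower bound on $\mu>0$ and tolerates small
steps. One might thus expect these restrictions to disappear, at least when the
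average loss is well conditioned.

The closest earlier results concern sparse vectors. Shen and Li \cite{SL} found
the best expansion constant of hard thresholding, which can replace the factor $2$
in \eqref{eqn:old}. Zhao and Luo \cite{ZL} used this constant to prove recovery by
deterministic hard thresholding for restricted isometry constants below
$(\sqrt5-1)/2$. Tightness of a single step does not, however, imply that an
algorithm can fail. A truncation level $k$ of order $r/\mu^2$ suffices for
deterministic and variance-reduced methods \cite{JTK,LZALH}. For guarantees on the
objective value, this order is necessary for deterministic hard thresholding,
while modified methods reach the order $r/\mu$ \cite{LB,AS}; see \cite{LMW} for a
conditional hardness result. These lower bounds rely on an ill-conditioned
objective, so they do not measure the cost of sampling. Sampling noise is known to
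mislead a spectral truncation in incremental principal component analysis
\cite{ACS} and in low-rank gradient projection \cite{HLHCY}. Our examples use a
related effect and determine its exact extent.

Let $r$ be the tubal rank of the target, let $k\ge r$ be the truncation level, and
define $\mu_*\in(0,1)$ by
\begin{equation}\label{eqn:mustar}
k\mu_*^2=r(1-\mu_*).
\end{equation}
For convex components and tubes of length at least two, we show that $\mu_*$ is
the threshold for StoISTHT with a constant step size. Above it, the unit step
converges linearly (Theorem~\ref{thm:upper}). This half carries the constant of
\cite{SL} over to tensors and inserts it into the argument of \cite{NNW,GLMNQ}.
Our main result is the converse (Theorem~\ref{thm:batch}). There are noiseless
orthonormal measurements such that, if each batch contains a fraction $\mu$ of
them and
\begin{equation}\label{eqn:fail}
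\gamma(2-\gamma)\,k\mu^2<r(1-\mu),
\end{equation}
then with high probability BStoISTHT keeps a constant relative error for
superpolynomially many iterations. A single full gradient step would solve this
problem. When $\mu<\mu_*$, condition \eqref{eqn:fail} holds for every $\gamma>0$.
For any $\mu<1$, it holds for all small $\gamma$. For isometric measurements and
$\gamma\le1$, the reverse strict inequality gives linear convergence
(Theorem~\ref{thm:iso}).

For $k=r$, the case treated in \cite{GLMNQ}, the constant $3/4$ can therefore be
lowered to $(\sqrt5-1)/2$ and no further. Below this value we also construct a
problem on which no sequence of samples ever approaches the target, for any
$\gamma\le(1+\sqrt5)/2$ (Theorem~\ref{thm:never}). Lastly, we allow adaptive
steps, extrapolation and shrinkage of the leading singular values, but no reuse of
past gradients. The threshold then lies between $r/(k+r)$ and $r/(k+1)$
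(Theorems~\ref{thm:upper} and~\ref{thm:adaptive}).

In all of our examples, a missing part of the target creates sampling noise. The
noise accumulates in $k$ spurious singular directions, and these keep the missing
part out of the next iterate. The examples are worst-case constructions in exact
arithmetic. They say nothing about Gaussian measurements.

Section~\ref{sec:pre} fixes notation and assumptions, and Section~\ref{sec:alg}
describes the algorithms. Convergence is proved in Section~\ref{sec:conv} and the
lower bounds in Section~\ref{sec:low}. Section~\ref{sec:con} lists what remains
open.

\section{Preliminaries}\label{sec:pre}
\subsection{Tensor Algebra}
Tensors in $\R^{n_1\times n_2\times n_3}$ are written in calligraphic letters, and
$\norm{\cdot}$ is the Frobenius or Euclidean norm. Applying the unitary discrete
Fourier transform to every tube $\cX(i,j,:)$ gives $n_3$ complex matrices, the
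\emph{Fourier slices} of $\cX$. Their squared norms add up to $\norm{\cX}^2$, and
their largest rank is the tubal rank $\rank_t(\cX)$. For a matrix $P$ and a vector
$\mathbf c\in\R^{n_3}$, the tensor $P\circ\mathbf c$ has entries $P_{ij}c_l$.
Throughout, $1\le r\le k<\min\{n_1,n_2\}$.

\begin{definition}
The singular tube hard thresholding operator $\cH_k$ keeps the $k$ largest
singular values of each Fourier slice and sets the others to zero. Ties may be
broken in any way that keeps the tensor real. The operator $\cS_k$ instead
replaces the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of each slice by
$\max\{\sigma_i-\sigma_{k+1},0\}$.
\end{definition}

The operator $\cS_k$ is the slicewise form of the adaptive soft thresholding
studied in \cite{WZPCX}.

\subsection{Finite Sums on a Tensor Space}
Let $F=\frac1M\sum_{i=1}^Mf_i$ with differentiable $f_i$. Given sampling
probabilities $p(i)>0$, put $g_i=f_i/(Mp(i))$, so that $F=\sum_ip(i)g_i$.

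\begin{definition}\label{def:adm}
The problem is \emph{$\mu$-admissible at order $s$} if, whenever
$\rank_t(\cD)\le s$, for all $\cX$ and $i$,
\begin{gather*}
F(\cX+\cD)\ge F(\cX)+\ip{\nabla F(\cX)}{\cD}+\tfrac\mu2\norm{\cD}^2,\\
\norm{\nabla g_i(\cX+\cD)-\nabla g_i(\cX)}\le\norm{\cD},
\end{gather*}
and the function $u\mapsto g_i(\cX+u\cD)$ is convex on $\R$.
\end{definition}

\noindent\textbf{Remark.} The two inequalities are the tubal-rank restricted
strong convexity and smoothness conditions of \cite{GLMNQ}. In the notation used
there, we have rescaled so that $\alpha_s=1$, and $\mu=\rho_s^-/\alpha_s\le1$.
Convexity of the components is needed for the co-coercivity inequality used in
\cite{GLMNQ}, so we assume it explicitly. All our examples are admissible at every
order, and their target minimizes every component.

\section{Stochastic Thresholding Algorithms}\label{sec:alg}
\subsection{Constant Step Sizes}
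Algorithm~\ref{alg:sto} is StoISTHT, with a truncation level that may overestimate
the tubal rank of the target $\cX^*$.

\begin{algorithm}
\caption{StoISTHT \cite{GLMNQ} with truncation level $k$}\label{alg:sto}
\begin{algorithmic}
\State\textbf{Input:} level $k$, step size $\gamma>0$, probabilities $p(i)$.
\State\textbf{Initialize:} $\cX^0=0$.
\For{$t=0,1,\ldots$}
\State Draw $i_t$ from $p$, independently of the past.
\State $\cZ^{t+1}=\cX^t-\gamma\nabla g_{i_t}(\cX^t)$
\State $\cX^{t+1}=\cH_k(\cZ^{t+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

For measurements $y_j=\ip{\cA_j}{\cX^*}$, $j=1,\ldots,m$, BStoISTHT draws a
uniformly random batch $\tau_t\subseteq\{1,\ldots,m\}$ of size $b$ and uses
\[
\cZ^{t+1}=\cX^t-\gamma\sum_{j\in\tau_t}\big(\ip{\cA_j}{\cX^t}-y_j\big)\cA_j.
\]
Other normalizations of this sum only rescale $\gamma$. This is
Algorithm~\ref{alg:sto} with one component for each batch. We call the
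measurements \emph{isometric} if $\sum_j\ip{\cA_j}{\cX}^2=\norm{\cX}^2$ for all
$\cX$. In that case $F(\cX)=\frac\mu2\norm{\cX-\cX^*}^2$ with $\mu=b/m$, and the
problem is $\mu$-admissible at every order.

\subsection{Adaptive Steps and Shrinkage}
\begin{definition}\label{def:single}
A \emph{single-gradient method} starts from $\cX^0=0$. At iteration $t$ it picks
$\cU^t,\cV^t\in\spn(\cX^0,\ldots,\cX^t)$, then draws $i_t$, and then picks
$\gamma_t\in\R$. It obtains $\cX^{t+1}$ from
$\cH_k(\cU^t-\gamma_t\nabla g_{i_t}(\cV^t))$ by applying, in each Fourier slice, a
scalar function that vanishes at zero to the singular values. Each choice may
depend on the problem and on all indices drawn before it is made.
\end{definition}

This class contains line searches, diminishing steps, momentum formed from past
iterates, and Algorithm~\ref{alg:sto} with $\cS_k$ in place of $\cH_k$.

\section{Convergence Analysis}\label{sec:conv}
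Fix $\cX^*$ with $\rank_t(\cX^*)\le r$. Let $\cP$ be the orthogonal projection
that projects the columns of each Fourier slice onto the column space of the
corresponding slice of $\cX^*$, and let $\cP^\perp$ be the complementary
projection. The first lemma treats these two parts of the error separately. Its
unweighted consequence \eqref{eqn:expand} for $\cH_k$ is the tensor form of the
bound in \cite{SL,ZL}.

\begin{lemma}\label{lem:weighted}
Let $\cR=\cH_k(\cZ)-\cX^*$ and $\cV=\cZ-\cX^*$. For $0<\eta<1$ and $\omega\ge0$,
\[
\norm{\cP\cR}^2+\omega\norm{\cP^\perp\cR}^2\le
\frac{\norm{\cP\cV}^2}{1-\eta}+\Big(\omega+\frac r{k\eta}\Big)\norm{\cP^\perp\cV}^2 .
\]
\end{lemma}

\begin{proof}
Consider a Fourier slice $Z$, its truncation $X$, and $N=Z-X$. Let $P$ be the
projector by which $\cP$ acts on this slice. Let $U$ be the projector onto the $k$
retained left singular vectors. Then
\[
ZZ^H=XX^H+NN^H,\qquad XX^H\succeq\sigma_k^2U,\qquad NN^H\preceq\sigma_k^2(I-U).
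\]
The identity gives $\norm{P^\perp X}\le\norm{P^\perp Z}$. Put
$j=\tr P(I-U)\in[0,r]$. Since $\tr P^\perp U\ge k-r+j\ge jk/r$, we get
\[
\norm{PN}^2\le j\sigma_k^2\le\frac rk\norm{P^\perp X}^2 .
\]
We sum over the slices and use $\cP^\perp\cX^*=0$ to obtain
\[
\norm{\cP^\perp\cR}\le\norm{\cP^\perp\cV},\qquad
\norm{\cP\cR}\le\norm{\cP\cV}+\sqrt{r/k}\,\norm{\cP^\perp\cV}.
\]
Now apply $(u+v)^2\le u^2/(1-\eta)+v^2/\eta$.
\end{proof}

\begin{lemma}\label{lem:expand}
Let either $\cX=\cH_k(\cZ)$ and $\theta=\mu_*$, or $\cX=\cS_k(\cZ)$ and
$\theta=r/(k+1)$. Then
\begin{equation}\label{eqn:expand}
(1-\theta)\norm{\cX-\cX^*}^2\le\norm{\cZ-\cX^*}^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $\cH_k$, take $\eta=\mu_*$ and $\omega=1$ in Lemma~\ref{lem:weighted}. By
\eqref{eqn:mustar}, $1+r/(k\mu_*)=1/(1-\mu_*)$.

For $\cS_k$, work in one slice and put $N=Z-X$. Then
\[
\norm{Z-X^*}^2-(1-\theta)\norm{X-X^*}^2
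=\theta\norm{X+N/\theta-X^*}^2-(1/\theta-1)\norm N^2 .
\]
The matrices $X$ and $N$ have the same ordered singular vectors, and the first
$k+1$ singular values of $N$ equal $\sigma_{k+1}$. The Eckart--Young theorem gives
$\norm{X+N/\theta-X^*}^2\ge(\norm N^2-r\sigma_{k+1}^2)/\theta^2$. The right side
above is thus at least $\norm N^2-(k+1)\sigma_{k+1}^2\ge0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\theta=\mu_*$ and $s=2k+r$. If the problem is $\mu$-admissible at order $s$
with $\mu>\theta$, then Algorithm~\ref{alg:sto} with $\gamma=1$ satisfies
\[
\big(\E\norm{\cX^t-\cX^*}^2\big)^{1/2}\le
\kappa^t\norm{\cX^*}+\frac{\zeta}{(1-\kappa)\sqrt{1-\theta}},\qquad
\kappa=\sqrt{\frac{1-\mu}{1-\theta}}<1,
\]
where $\zeta^2=\sum_ip(i)\norm{\cH_s(\nabla g_i(\cX^*))}^2$. With $\cS_k$ in place
of $\cH_k$, the same holds for $\theta=r/(k+1)$ and $s=2k+r+1$.
\end{theorem}

\begin{proof}
In each Fourier slice, take the span of the columns of $\cX^t$, the columns of
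$\cX^*$, and the leading $k$ left singular vectors of $\cZ^{t+1}$. For $\cS_k$,
take the leading $k+1$. Let $\Omega$ be the space of real tensors whose slices
have their columns in these spans. Its elements have tubal rank at most $s$. The
projection $\cP_\Omega$ preserves the leading singular values and vectors just
listed, so $\cX^{t+1}$ is also obtained by thresholding $\cP_\Omega\cZ^{t+1}$.

Put $\cR^t=\cX^t-\cX^*$ and $\cD=\nabla g_{i_t}(\cX^t)-\nabla g_{i_t}(\cX^*)$.
Lemma~\ref{lem:expand} gives
\[
\sqrt{1-\theta}\,\norm{\cR^{t+1}}\le
\norm{\cR^t-\cP_\Omega\cD}+\norm{\cH_s(\nabla g_{i_t}(\cX^*))}.
\]
On $\Omega$, the function $g_{i_t}$ is convex with a $1$-Lipschitz gradient.
Co-coercivity therefore yields $\norm{\cP_\Omega\cD}^2\le\ip{\cD}{\cR^t}$, and
\[
\norm{\cR^t-\cP_\Omega\cD}^2\le\norm{\cR^t}^2-\ip{\cD}{\cR^t}.
\]
The right side no longer involves $\Omega$. By restricted strong convexity, its
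expectation over $i_t$ is at most $(1-\mu)\norm{\cR^t}^2$. Minkowski's inequality
now gives
\[
(\E\norm{\cR^{t+1}}^2)^{1/2}\le\kappa(\E\norm{\cR^t}^2)^{1/2}+\zeta/\sqrt{1-\theta},
\]
and the claim follows by induction.
\end{proof}

For smaller steps we use a weighted norm.

\begin{theorem}\label{thm:iso}
Suppose the measurements are isometric and noiseless, $\mu=b/m<1$, $0<\gamma\le1$,
and $\gamma(2-\gamma)k\mu^2>r(1-\mu)$. Then BStoISTHT satisfies
\[
\E\norm{\cX^t-\cX^*}^2\le Cq^t\norm{\cX^*}^2,
\]
where $C$ and $q<1$ depend only on $\gamma$, $\mu$ and $k/r$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} covers $\gamma=1$, so let $\gamma<1$. Put $\eta=\gamma\mu$
and
\begin{equation}\label{eqn:lambda}
\lambda=(1-\gamma\mu)^2+\gamma^2\mu(1-\mu)=1-\gamma(2-\gamma)\mu .
\end{equation}
The two assumptions on $\gamma$ allow us to choose $\Theta$ with
\[
\max\Big\{\frac1{1-\eta},\ \frac r{k\eta(1-\lambda)}\Big\}<\Theta<\frac1{\gamma(1-\mu)} .
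\]
Set $\omega=\Theta-r/(k\eta)$, so that $\omega>\lambda\Theta>0$.

The batch operator $B=\sum_{j\in\tau_t}\ip{\cA_j}{\cdot}\cA_j$ satisfies
$0\preceq B\preceq I$ and $\E B=\mu I$. With $\cR^t=\cX^t-\cX^*$, we have
\[
\cZ^{t+1}-\cX^*=(1-\eta)\cR^t-\gamma(B-\mu I)\cR^t .
\]
Given the past, the last term has mean zero and second moment at most
$\gamma^2\mu(1-\mu)\norm{\cR^t}^2$. Write $u_t=\E\norm{\cP\cR^t}^2$ and
$v_t=\E\norm{\cP^\perp\cR^t}^2$. Since $\Theta>1/(1-\eta)$,
Lemma~\ref{lem:weighted} gives
\[
\begin{aligned}
u_{t+1}+\omega v_{t+1}
&\le(1-\eta)u_t+\Theta(1-\eta)^2v_t+\Theta\gamma^2\mu(1-\mu)(u_t+v_t)\\
&=\big(1-\eta+\eta\,\Theta\gamma(1-\mu)\big)u_t+\lambda\Theta v_t .
\end{aligned}
\]
The first coefficient is less than $1$ and the second is less than $\omega$. Hence
$u_t+\omega v_t$ decays geometrically.
\end{proof}

\section{Lower Bounds}\label{sec:low}
\subsection{Reduction to a Vector Recursion}
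Let $E$ be a Euclidean space of dimension $n$ with two orthonormal vectors
$\ve,\ve'$. Write $\vz\in E$ as $\vz=a\ve+y\ve'+\vx$ with $\vx\perp\ve,\ve'$, and
identify $\vx$ with its coordinates in an orthonormal basis. Let $n_3\ge2$. Choose
unit vectors $\mathbf c,\mathbf d\in\R^{n_3}$ such that $\mathbf c$ is positive
and constant and $\mathbf d$ has mean zero. With $E_{ij}$ denoting a matrix unit,
define
\[
\cJ(\vz)=\begin{bmatrix}\frac a{\sqrt r}I_r&0\\
0&\frac1{\sqrt k}I_k\otimes\vx^T\end{bmatrix}\circ\mathbf c+yE_{11}\circ\mathbf d,
\]
padded with zeros to the size $(k+r)\times kn\times n_3$. The map $\cJ$ is a
linear isometry. The first Fourier slice of $\cJ(\vz)$ is the displayed matrix. It
has $r$ singular values $|a|/\sqrt r$ and $k$ singular values
$\norm{\vx}/\sqrt k$. All other slices have rank at most one. Therefore
\begin{equation}\label{eqn:drop}
\cH_k(\cJ(\vz))=\cJ(\vz-a\ve)\qquad\text{if }r\norm{\vx}^2>ka^2 .
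\end{equation}

Let $\vw^0=\ve+S\ve'$ with $S>0$, so that $\cJ(\vw^0)$ has tubal rank $r$. The
part along $\ve$ will stay missing. The part along $\ve'$ lies in the other
Fourier slices, where it is never truncated, and it supplies the noise needed in
the first iterations. Given linear maps $B_t$ on $E$, define
\begin{equation}\label{eqn:rec}
a_t=\gamma\ip{\ve}{B_t\vw^t},\qquad \vw^{t+1}=\vw^t-\gamma B_t\vw^t+a_t\ve .
\end{equation}
Each step applies $I-\gamma B_t$ and then resets the $\ve$-coordinate to one. We
write $\vw^t=\ve+y_t\ve'+\vx^t$.

\begin{lemma}\label{lem:red}
Let $\cX^*=\cJ(\vw^0)$. Suppose that the gradient step at iteration $t$ maps
$\cX^*-\cJ(\vw)$ to $\cX^*-\cJ(\vw-\gamma B_t\vw)$ for all $\vw\in E$. If
\begin{equation}\label{eqn:trap}
r\norm{\vx^{t+1}}^2>ka_t^2
\end{equation}
for all $t<T$, then $\cX^t=\cX^*-\cJ(\vw^t)$ and $\norm{\cX^t-\cX^*}\ge1$ for all
$t\le T$.
\end{lemma}

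\begin{proof}
The formula holds at $t=0$. If it holds at $t$, then
$\cZ^{t+1}=\cJ(a_t\ve+(S-y_{t+1})\ve'-\vx^{t+1})$, and \eqref{eqn:drop} gives it
at $t+1$. Finally, $\norm{\vw^t}\ge\ip{\ve}{\vw^t}=1$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $B$ and $\Pi$ be orthogonal projections with $\Pi\vw=\vw$, and let
$\xi=(B-\mu I)\vw$. If $\norm{\Pi\xi}\le\epsilon\norm{\vw}$ with $\epsilon\le1$,
then
\[
\norm{\xi-\Pi\xi}^2\ge\big(\mu(1-\mu)-2\epsilon\big)\norm{\vw}^2 .
\]
\end{lemma}

\begin{proof}
Since $B^2=B$, we have
$\norm\xi^2=\mu(1-\mu)\norm{\vw}^2+(1-2\mu)\ip{\vw}{\Pi\xi}$. Both
$|\ip{\vw}{\Pi\xi}|$ and $\norm{\Pi\xi}^2$ are at most $\epsilon\norm{\vw}^2$.
\end{proof}

\subsection{Random Batches of Orthonormal Measurements}
\begin{theorem}\label{thm:batch}
Let $n_3\ge2$, let $\mu\in(0,1)$ be rational, and let $n\ge4$ be even with $\mu n$
an integer. There are an orthonormal basis $\cA_1,\ldots,\cA_m$ of
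$\R^{(k+r)\times kn\times n_3}$ and a tensor $\cX^*$ of tubal rank $r$, with
$\norm{\cX^*}^2=2+\frac{k\mu}{r(1-\mu)}$, for which BStoISTHT with $b=\mu m$
behaves as follows.
\begin{enumerate}
\item[(a)] If $\gamma\ge2$, then $\norm{\cX^t-\cX^*}\ge1$ for all $t$.
\item[(b)] If $0<\gamma<2$ satisfies \eqref{eqn:fail}, there is $c>0$, depending
only on $\gamma$, $\mu$ and $k/r$, such that for $n\ge1/c$,
\[
\mathbb P\Big(\norm{\cX^t-\cX^*}\ge1\text{ for all }t\le e^{cn^{1/3}}\Big)
\ge1-e^{-cn^{1/3}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Let $E=\R^n$ with the inner product
$\ip{\vu}{\vv}=\frac1n\sum_ju_jv_j$. Let $\ve$ be the all-ones vector, and let
$\ve'$ have $n/2$ entries $1$ and $n/2$ entries $-1$. Put
\[
\sigma^2=\mu(1-\mu),\quad S^2=\frac{k\mu}{r(1-\mu)},\quad
\cE=E_{12}\circ\mathbf d,\quad \cX^*=\cJ(\vw^0)+\cE .
\]
Let $\mathbb W$ be spanned by $E_{11}\circ\mathbf d$, $\cE$ and all tensors
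$P\circ\mathbf c$. Let $\cA_1,\ldots,\cA_n$ be the images under $\cJ$ of the
normalized coordinate vectors, and let $\cA_{n+1}=\cE$. Extend these to an
orthonormal basis of $\mathbb W$, and then of the whole space.

Gradient steps preserve $\mathbb W$. Every Fourier slice of an element of
$\mathbb W$, except the first, has at most one nonzero row. Hence $\cH_k$ changes
only the first slice and also preserves $\mathbb W$. The $\cE$-coordinate of the
error thus evolves separately from the others. It starts with modulus one and is
multiplied by $1$ or $1-\gamma$ at each step, which proves (a).

For (b) we may ignore this coordinate. Lemma~\ref{lem:red} applies with the
diagonal projection $B_t$ whose $j$-th entry is the indicator of $j\in\tau_t$. It
remains to verify \eqref{eqn:trap}.

\emph{Good steps keep the target out.} Let $\xi^t=(B_t-\mu I)\vw^t$, and let
$\Pi_t$ project onto $\spn(\ve,\ve',\vw^t)$. Call step $t$ \emph{good} if
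$\norm{\Pi_t\xi^t}\le\epsilon$, where $\epsilon<\sigma^2/2$ is chosen below. At a
good step,
\begin{equation}\label{eqn:at}
|a_t|=\gamma\,|\mu+\ip{\ve}{\xi^t}|\le\gamma(\mu+\epsilon)\le\gamma .
\end{equation}
Moreover, $\vx^{t+1}$ is within $\gamma\epsilon$ of
$(1-\gamma\mu)\vx^t-\gamma(\xi^t-\Pi_t\xi^t)$, and these two terms are orthogonal.
Put $u_t=\norm{\vx^t}/\gamma$. Since $\norm{\vw^t}\ge1$, Lemma~\ref{lem:noise}
gives $u_{t+1}\ge\Psi_\epsilon(u_t,y_t)$, where
\[
\Psi_\epsilon(u,y)=
\sqrt{(1-\gamma\mu)^2u^2+(\sigma^2-2\epsilon)(1+y^2+\gamma^2u^2)}-\epsilon .
\]
This function increases with $u\ge0$ and with $|y|$. Let
$h_\epsilon=\sqrt{k/r}\,(\mu+\epsilon)$. With $\lambda$ from \eqref{eqn:lambda},
\[
\Psi_0(0,S)^2=\sigma^2+h_0^2>h_0^2,\qquad
\Psi_0(h_0,0)^2=\lambda h_0^2+\sigma^2>h_0^2 .
\]
The second inequality is exactly \eqref{eqn:fail}. Fix $\epsilon>0$ so small that
$\Psi_\epsilon(0,S)$ and $\Psi_\epsilon(h_\epsilon,0)$ both exceed $h_\epsilon$.
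If steps $0,\ldots,t$ are good, induction from $(u_0,y_0)=(0,S)$ gives
$u_{t+1}>h_\epsilon$. Together with \eqref{eqn:at}, this proves \eqref{eqn:trap}.

\emph{Bad steps are rare.} Let $L=\lceil n^{1/3}\rceil$. Suppose that all steps
before $t$ are good, and that every $j\le n$ was selected at least once in every
$L$ consecutive steps before $t$. This event depends only on the past. Unrolling
\eqref{eqn:rec} and using \eqref{eqn:at}, we obtain
\[
|w_j^t|\le1+S+\gamma\sum_{l\ge0}|1-\gamma|^{\lfloor l/L\rfloor}\le CL,
\]
where $C$ depends only on $\gamma$ and $S$.

For a unit vector $\vv\in E$ determined by the past,
\[
\ip{\vv}{\xi^t}=\sum_{j\le n}\frac{v_jw_j^t}{n}\big(\mathbf 1_{j\in\tau_t}-\mu\big),
\qquad \sum_{j\le n}\Big(\frac{v_jw_j^t}n\Big)^2\le\frac{C^2L^2}n .
\]
The indicators of a uniformly random subset of fixed size are negatively
associated \cite{JP}. Hoeffding's inequality therefore applies to their
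combinations with coefficients of one sign \cite{DR}. Treating the two signs
separately, we find that $|\ip{\vv}{\xi^t}|>\epsilon/2$ has conditional
probability at most $4\exp(-\epsilon^2n/(8C^2L^2))$. Apply this to an orthonormal
basis of the range of $\Pi_t$, which has at most three elements. The probability
of a bad step among the first $T$ is then at most
\[
T\Big(n(1-\mu)^L+12\exp\big(-\epsilon^2n/(8C^2L^2)\big)\Big).
\]
For small $c$ and $n\ge1/c$, this is at most $Te^{-2cn^{1/3}}$. This proves (b).
\end{proof}

\noindent\textbf{Remark.} Part (b) also holds for compressive measurements. Embed
the example in any larger tensor space by adding zero rows and columns. The
elements of $\mathbb L=\spn(\cA_1,\ldots,\cA_{n+1})$ have tubal rank at most
$k+r$. Keep these $n+1$ measurements, and replace the others by
$\Phi\circ\cP_{\mathbb L^\perp}$, where $\Phi$ has tubal restricted isometry
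constant $\delta$ at order $s+k+r$. Add zero measurements if needed to make
$\mu m$ an integer. The combined map has constant $\delta$ at order $s$. The proof
of (b) is unchanged, because the new measurements vanish on $\mathbb L$.

\begin{corollary}\label{cor:sharp}
Fix $r\le k$ and $n_3\ge2$. Consider all problems, with arbitrary $n_1,n_2,M$,
that are $\mu$-admissible at order $2k+r$ and whose components have a common
minimizer $\cX^*$ of tubal rank $r$. If $\mu>\mu_*$, some constant step size makes
$\E\norm{\cX^t-\cX^*}/\norm{\cX^*}$ tend to zero uniformly over these problems. If
$\mu<\mu_*$, no constant step size does.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:upper} with $\zeta=0$. For the second, apply
Theorem~\ref{thm:batch} with a rational number in $(\mu,\mu_*)$ and let
$n\to\infty$. Condition \eqref{eqn:fail} holds because $\gamma(2-\gamma)\le1$.
\end{proof}

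\subsection{Failure Along Every Sample Path}
Theorem~\ref{thm:batch} allows the algorithm to succeed after a very long time.
For $k=r$, a different finite sum excludes this. The range of step sizes below
contains every $\gamma$ for which \eqref{eqn:old} can be less than one.

\begin{theorem}\label{thm:never}
Let $k=r$, $n_3\ge2$ and $0<\mu<(\sqrt5-1)/2$. There is a problem with uniform
probabilities and convex quadratic components, $\mu$-admissible at every order,
whose components have a common minimizer $\cX^*$ with $\rank_t(\cX^*)=r$ and
$\norm{\cX^*}^2=17$, such that the following holds. For every
$0<\gamma\le(1+\sqrt5)/2$ and every sequence of indices, Algorithm~\ref{alg:sto}
satisfies $\norm{\cX^t-\cX^*}\ge1$ for all $t$.
\end{theorem}

\begin{proof}
\emph{Construction.} Choose $\nu$ with $\max\{\mu,3/5\}<\nu<(\sqrt5-1)/2$, and put
$\sigma=\sqrt{\nu(1-\nu)}$. Since $1-\nu>\nu^2$, there is an integer $D$ with
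\begin{equation}\label{eqn:D}
(1-\nu)\big(1-(1-\nu)^D\big)>\nu^2 .
\end{equation}
Let $E$ have an orthonormal basis $\ve_T,\ve'_T$, indexed by the sets
$T\subseteq\{1,\ldots,M\}$ with $|T|\le D$. Put $\ve=\ve_\emptyset$,
$\ve'=\ve'_\emptyset$ and $S=4$. For $i\notin T$ and $|T|<D$, let $K_i$ act on the
pair $(\ve_T,\ve_{T\cup\{i\}})$ by the projection
\[
K=\begin{bmatrix}\nu&-\sigma\\-\sigma&1-\nu\end{bmatrix}.
\]
For $i\notin T$ and $|T|=D$, let $K_i\ve_T=\nu\ve_T$. Let $K_i$ act in the same
way on the primed vectors. Then $0\preceq K_i\preceq I$.

The operator $\frac1M\sum_iK_i-\nu I$ has diagonal entries $(1-2\nu)|T|/M$. Its
off-diagonal part is $-\frac\sigma M(U+U^T)$, where $U$ is a zero-one matrix with
at most $M$ ones in each column and at most $D$ in each row. Its operator norm is
thus at most $D/M+\sqrt{D/M}$. Choose $M$ so that this is at most $\nu-\mu$.
Transfer $K_i$ to $\cJ(E)$ and extend it by $\nu I$ on the orthogonal complement.
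Set
\[
\cX^*=\cJ(\vw^0),\qquad f_i(\cX)=\tfrac12\ip{\cX-\cX^*}{K_i(\cX-\cX^*)} .
\]
This problem is $\mu$-admissible, and Lemma~\ref{lem:red} applies with
$B_t=K_{i_t}$. We verify \eqref{eqn:trap} for an arbitrary sequence of indices.

\emph{Positivity.} Since $\gamma<1/\nu<5/3$, the matrix $G=I-\gamma K$ has
nonnegative entries. All coordinates of $\vw^t$ therefore stay nonnegative. Let
$c_T$ be the coordinate along $\ve_T$, and put $h=\nu/\sigma=\sigma/(1-\nu)$. The
matrix $G$ fixes $(1,h)^T$, so \eqref{eqn:rec} preserves the bounds
$c_T\le h^{|T|}$. In particular,
\[
0\le a_t=\gamma(\nu-\sigma c_{\{i_t\}})\le\gamma\nu .
\]
It now suffices to prove $\norm{\vx^t}^2>\gamma^2\nu^2$ for all $t\ge1$.

For $u,v\ge0$, using $\gamma(2-\gamma)\le1$ and $\nu\ge1/2$, we have
\begin{equation}\label{eqn:pair}
\norm{G(u,v)^T}^2=u^2+v^2-\gamma(2-\gamma)\big(\sqrt\nu\,u-\sqrt{1-\nu}\,v\big)^2
\ge(1-\nu)(u^2+v^2).
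\end{equation}
Next consider the pair $(c_\emptyset,c_{\{i_t\}})=(1,v)$. Its new second entry is
$v'=\gamma\sigma+(1-\beta)v$, where $\beta=\gamma(1-\nu)\le2/3$. Since
$\gamma\sigma=\beta h\ge\beta v$ and $\beta^2<\nu$,
\begin{equation}\label{eqn:root}
v'^2\ge\gamma^2\sigma^2+(1-\beta^2)v^2\ge\gamma^2\sigma^2+(1-\nu)v^2 .
\end{equation}

\emph{Late iterations.} Let $\Phi_l(t)=\sum_{1\le|T|\le l}c_T^2$ at time $t$. For
$0\le l<D$, the pairs $(T,T\cup\{i_t\})$ with $i_t\notin T$ and $|T|\le l$ cover
all sets of size at most $l$. They involve only sets of size at most $l+1$. Summing
\eqref{eqn:pair} over those with $T\ne\emptyset$ and adding \eqref{eqn:root}, we
get
\[
\Phi_{l+1}(t+1)\ge\gamma^2\sigma^2+(1-\nu)\Phi_l(t).
\]
Consequently,
\begin{equation}\label{eqn:Phi}
\Phi_D(t)\ge\gamma^2(1-\nu)\big(1-(1-\nu)^{\min\{t,D\}}\big).
\end{equation}
By \eqref{eqn:D}, this exceeds $\gamma^2\nu^2$ when $t\ge D$.

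\emph{Early iterations.} Let $1\le t<D$, and let $l_i$ be the number of times that
$i$ has been drawn. No set of size $D$ has been reached. The primed part of
$\vw^t$ is therefore the product vector $4\bigotimes_iG^{l_i}(1,0)^T$. By
\eqref{eqn:pair}, its squared norm is at least $16(1-\nu)^t$.

Choose $i$ with $l_i\ge1$. The factor $G^{l_i}(1,0)^T$ has norm at most one. Its
second entry is
\[
\sigma\big(1-(1-\gamma)^{l_i}\big)\ge\sigma\gamma\min\{1,2-\gamma\}\ge\sigma\gamma/3 .
\]
The primed coordinates with $i\in T$ thus contribute at least
\[
\tfrac{16}9\gamma^2\sigma^2(1-\nu)^t\ge\gamma^2(1-\nu)^{t+1}
\]
to $\norm{\vx^t}^2$, where we used $\nu>3/5$. Adding \eqref{eqn:Phi} gives
$\norm{\vx^t}^2\ge\gamma^2(1-\nu)>\gamma^2\nu^2$.
\end{proof}

\subsection{Adaptive Steps and Shrinkage}
\begin{theorem}\label{thm:adaptive}
Let $n_3\ge1$, and let $0<\mu<r/(k+r)$ be rational. There is $c>0$, depending only
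on $\mu$ and $k/r$, with the following property. For each $n\ge1/c$ with $\mu n$
an integer, there is a problem on $\R^{(k+r)\times kn\times n_3}$, $\mu$-admissible
at every order, with
\[
F(\cX)=\tfrac\mu2\norm{\cX-\cX^*}^2,\qquad \rank_t(\cX^*)=r,\qquad\nabla f_i(\cX^*)=0,
\]
on which every single-gradient method satisfies $\ip{\cX^t}{\cX^*}=0$ for all
$t\le e^{cn}$ with probability at least $1-e^{-cn}$.
\end{theorem}

\begin{proof}
Take $E=\R^n$ with a unit vector $\ve$, and use $\cJ$ without the vector $\ve'$.
Then $\vx$ ranges over $\ve^\perp$, and only the first Fourier slice is used. Put
$\cX^*=\cJ(\ve)$. Since $r(1-\mu)>k\mu$, we can choose $\epsilon>0$ with
\begin{equation}\label{eqn:eps}
r\big(\mu(1-\mu)-2\epsilon\big)>k(\mu+\epsilon)^2 .
\end{equation}

Let $B$ be a uniformly random orthogonal projection of rank $\mu n$. For a fixed
unit vector $\vv$, the probability that $\norm{B\vv}^2$ differs from $\mu$ by more
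than a given positive constant is exponentially small in $n$ \cite{DG}. By
polarization, for each fixed projection $\Pi$ of rank at most three,
\begin{equation}\label{eqn:haar}
\norm{\Pi(B-\mu I)\Pi}_{\rm op}\le\epsilon/2
\end{equation}
with probability at least $1-e^{-2cn}$, provided $c$ is small and $n\ge1/c$.

Round $B$ to a finite $\epsilon/2$-net of projections of the same rank, in the
operator norm. Then conjugate it by an independent uniformly random signed
permutation. The result takes finitely many values $K_i$, with probabilities
$p(i)>0$. It lies within $\epsilon/2$ of a uniformly random projection, so it
satisfies \eqref{eqn:haar} with $\epsilon$ in place of $\epsilon/2$, with at least
the same probability. Its mean commutes with all signed permutations and hence
equals $\mu I$. Transfer $K_i$ to $\cJ(E)$, extend it by $\mu I$, and set
$g_i(\cX)=\frac12\ip{\cX-\cX^*}{K_i(\cX-\cX^*)}$.

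Suppose that $\cX^0,\ldots,\cX^t\in\cJ(\ve^\perp)$. Write $\cU^t=\cJ(\vu)$,
$\cV^t=\cJ(\vv)$ and $\vw=\ve-\vv$. The tensor to be truncated is $\cJ(\vz)$,
where
\[
\vz=\vu+\gamma_t\mu\vw+\gamma_t\xi,\qquad \xi=(K_{i_t}-\mu I)\vw .
\]
The projection $\Pi$ onto $\spn(\ve,\vu,\vw)$ is fixed before $i_t$ is drawn. Thus
$\norm{\Pi\xi}\le\epsilon\norm{\vw}$ with conditional probability at least
$1-e^{-2cn}$. On this event, write $\vz=a\ve+\vx$. From $\norm{\vw}\ge1$ and
Lemma~\ref{lem:noise},
\[
|a|\le|\gamma_t|(\mu+\epsilon)\norm{\vw},\qquad
\norm{\vx}^2\ge\gamma_t^2\big(\mu(1-\mu)-2\epsilon\big)\norm{\vw}^2 .
\]
If $\gamma_t\ne0$, then \eqref{eqn:eps} and \eqref{eqn:drop} give
$\cH_k(\cJ(\vz))=\cJ(\vx)$. If $\gamma_t=0$, the same holds because $a=0$. The
nonzero singular values of $\cJ(\vx)$ are all equal, so shrinkage only rescales
this tensor. Hence $\cX^{t+1}\in\cJ(\ve^\perp)$. A union bound over the iterations
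completes the proof.
\end{proof}

Theorem~\ref{thm:upper} with $\cS_k$ gives a single-gradient method that converges
for $\mu>r/(k+1)$, assuming admissibility at order $2k+r+1$. The two bounds
coincide when $r=1$.

\section{Conclusion}\label{sec:con}
For convex components and $n_3\ge2$, StoISTHT with its best constant step size has
the worst-case threshold $k=r(1-\mu)/\mu^2$. Sampling alone forces this
restriction, since it already appears for orthonormal measurements. Soft
thresholding reduces the required level to about $r/\mu$, and no single-gradient
method converges at a dimension-free rate below $r/\mu-r$.

We have not treated equality in these thresholds. For isometric measurements and a
fixed step $1<\gamma<2$, we do not know whether \eqref{eqn:fail} describes all
cases of failure. The exact threshold for single-gradient methods is also open
when $r\ge2$.

\end{document}
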